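# Learning the Optimal Penalty in Multi-task Non-smooth Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study data fusion for $m$ convex, possibly non-smooth stochastic optimization problems with $n$ observations each, without assuming that the problems are related. The benchmark is an oracle that knows every distribution and picks the best shared convex penalty. We introduce a validation scheme whose bias is exponentially small for every convex Lipschitz loss and every distribution. For parametric penalties in fixed dimension, it matches the oracle at the pooled rate $\tilde O(1/\sqrt{mn})$ when $\log m\lesssim\sqrt n$. As $m\to\infty$, it matches the best of all convex penalties up to $e^{-cn}$ in dimension $d\le cn/\log n$, which is impossible in dimension $n+1$. For the newsvendor problem with equal unit costs, the minimax regret is $1/\sqrt{n\min\{m,4^n\}}$ up to a factor $\log^2(emn)$.

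## 1 INTRODUCTION

A retailer with thousands of products may have only a few weeks of sales for each. Every product defines an optimization problem, usually with a piecewise linear cost, and none has enough data of its own. Data fusion methods add a shared penalty $h$ to each empirical objective $f_j$,

$$\hat\theta_j\in\operatorname{argmin}_\theta\{f_j(\theta)+h(\theta)\},\qquad j=1,\dots,m,$$

and learn $h$ from all the tasks. Lam, Wang, Wu and Zhang (2022) take $h(\theta)=a\|\theta-\beta\|$. When the population risks are smooth and strongly convex, they show that this choice adapts to a cluster of similar minimizers, up to constant and logarithmic factors.

We ask whether the data can identify the *best* penalty for an arbitrary collection of tasks. The obstacle is that the cost of a rule trained on $n$ observations is an expectation over $n+1$ observations, and no task has that many. Cross-validation evaluates a rule trained on fewer observations, and adding tasks does not remove the resulting bias.

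We show that convexity lets one recover the missing observation almost exactly. Our procedure replaces the held-out observations by copies of training observations, and then extrapolates to zero copies. The contributions are as follows.

1. The extrapolation reproduces the law of the solution in total variation, with exponentially small error (Theorem 1). It requires no smoothness, curvature or distributional assumption.
2. The selected penalty satisfies an oracle inequality with leading constant one (Theorem 2).
3. For the newsvendor problem, a polynomial-time procedure competes with all convex penalties, for all $m$ and $n$. Both the pooled rate and an exponentially small error floor are unavoidable (Theorem 3).
4. Two natural extensions fail, however many tasks there are (Theorem 4). In dimension $n+1$ the floor becomes polynomial. Against arbitrary decision rules, it is as large as the single-task rate.

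### 1.1 Related Work

The fused penalty comes from Duan and Wang (2023). Recent work obtains minimax rates under contamination (Tian, Li and Avella Medina, 2026) and removes eigenvalue lower bounds in linear regression (Kim, 2026). These results give rates under a relatedness model. They do not compare the cost with that of the best penalty for the given tasks.

The closest work is Gupta and Kallus (2022), who learn an oracle amount of shrinkage toward an anchor distribution. They take the sample sizes to be Poisson, which makes leave-one-out validation exactly unbiased. Mukherjee, Brown and Rusmevichientong (2015) and Gupta and Rusmevichientong (2021) estimate the costs of non-smooth decisions using Gaussian structure. For fixed $n$, the obstacle already appears in the binomial example of Robbins (1956). Ignatiadis et al. (2023) compete with the Bayes rule for $n-1$ observations under squared loss, and Chen and Lei (2025) develop approximately unbiased risk estimates for binomial means. We know of no earlier result that removes the bias for general convex losses and arbitrary distributions.

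Several ingredients are borrowed. Extrapolation in a noise level is the idea of SIMEX (Cook and Stefanski, 1994), and the spacing of nodes matters for the same reason as in the higher-order jackknife (Jiao and Han, 2020). Repeated observations are used for sample amplification by Axelrod et al. (2020). The density formula for a perturbed minimizer is familiar from objective perturbation (Chaudhuri, Monteleoni and Sarwate, 2011). Our expansion of it parallels the exact density of regression quantiles (Koenker and Bassett, 1978). The lower bounds use moment matching (Lepski, Nemirovski and Spokoiny, 1999) and secret sharing (Shamir, 1979).

### 1.2 Notation

Positive constants $c,C$ are absolute unless subscripted, and $\tilde O$ hides logarithmic factors. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm, and $\|\nu\|_1=\sup_{|g|\le1}\int g\,d\nu$ for a signed measure $\nu$. Let $b_{n,x}(p)=\binom nxp^x(1-p)^{n-x}$.

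## 2 PROBLEM FORMULATION

Task $j$ has a dataset $\mathcal D_j=(\xi_{j1},\dots,\xi_{jn})$ of independent draws from $P_j$. The datasets are independent, and the distributions $P_1,\dots,P_m$ are arbitrary.

**Assumption 1 (Convexity).** The set $\Theta\subset\mathbb R^d$ is compact and convex, with diameter at most $1$. The loss $\ell(\theta,\xi)$ is integrable in $\xi$, and is convex and $1$-Lipschitz in $\theta\in\mathbb R^d$.

This assumption holds throughout. Let $\theta_j^*$ minimize $F_j(\theta)=\mathbb E_{P_j}\ell(\theta,\xi)$ over $\Theta$. The excess cost is $e_j(\theta)=F_j(\theta)-F_j(\theta_j^*)\in[0,1]$.

A *penalty* is a convex Lipschitz function on $\Theta$. For a list $x$ of $n$ observations, put $f_x=\frac1n\sum_i\ell(\cdot,x_i)$ and

$$\hat\theta_h(x,z)=\operatorname{argmin}_{\theta\in\Theta}\{f_x(\theta)+h(\theta)-\langle z,\theta\rangle\}.\tag{1}$$

The coordinates of $z$ are independent with density $s^{-1}(1-|t|/s)^+$, where $0<s\le1/(2n+2d)$. The minimizer is almost surely unique, because the optimal value is concave in $z$ and hence differentiable almost everywhere.

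The number $s$ is a numerical tolerance, and may be any small inverse power of $n$. The point (1) minimizes the unperturbed objective to within $s\sqrt d$. If that objective is $\alpha$-strongly convex, the point is also within $s\sqrt d/\alpha$ of the exact minimizer.

The terms of (1) other than $h$ are together $2$-Lipschitz. Replacing $h$ by $\min_{\theta'}\{h(\theta')+3\|\cdot-\theta'\|\}$ therefore leaves the solution unchanged. So $3$-Lipschitz penalties represent all closed convex penalties, including constraints.

For a family $\mathcal H$ of penalties, the *regret* of decisions $\hat\theta_1,\dots,\hat\theta_m$ is

$$\mathrm{Reg}=\frac1m\sum_je_j(\hat\theta_j)-\inf_{h\in\mathcal H}\mathcal E(h),\qquad \mathcal E(h)=\frac1m\sum_j\mathbb E_z\,e_j(\hat\theta_h(\mathcal D_j,z)).$$

The oracle in this definition sees both the distributions and the data. Our procedure has three components.

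**Guard.** Fix $\lambda\in(0,\infty]$. Draw independent perturbations $z,z'\in\mathbb R^d$ and $z''\in\mathbb R$ as above. Compute $\theta=\hat\theta_h(x,z)$ and the single-task solution $\theta'=\hat\theta_0(x,z')$. Set $\pi_h(x)=\theta$ if

$$f_x(\theta)-f_x(\theta')+z''\le\lambda\|\theta-\theta'\|+7s,$$

and $\pi_h(x)=\theta'$ otherwise. When $\lambda=\infty$, always set $\pi_h(x)=\theta$. Each task draws its perturbations once.

**Duplication.** For $0\le k\le n/2$, overwrite the last $k$ observations with the first $k$:

$$\mathcal D_j^{(k)}=(\xi_{j1},\dots,\xi_{j,n-k},\xi_{j1},\dots,\xi_{jk}).$$

**Extrapolation.** Choose nodes $k_l$ and weights $w_l$, for $l=1,\dots,r$, by one of two schemes.

- *Scheme A*, for $16r^2\le n$: take $k_l=\lfloor n/(16r^2)\rfloor\,l^2$ and $w_l=2(-1)^{l+1}\binom{2r}{r+l}\big/\binom{2r}{r}$.
- *Scheme B*, for $r=\lfloor n/4\rfloor$: take $k_l=l$ and $w_l=(-1)^{l+1}\binom rl$.

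Let $\mathcal N\subseteq\mathcal H$ be a finite $\eta$-net in the supremum norm. Choose $\hat h\in\mathcal N$ to minimize

$$S(h)=\frac1m\sum_{j=1}^m\sum_{l=1}^r\frac{w_l}{k_l}\sum_{i>n-k_l}\ell\big(\pi_h(\mathcal D_j^{(k_l)}),\xi_{ji}\big),\tag{2}$$

and output $\hat\theta_j=\pi_{\hat h}(\mathcal D_j)$.

## 3 EXAMPLES

### 3.1 Newsvendor Problem

Let demands and orders lie in $[0,1]$. For a service level $\tau\in(0,1)$, the cost is $\ell(q,\xi)=\tau(\xi-q)^++(1-\tau)(q-\xi)^+$. Convex penalties include the fused penalty and shrinkage toward any anchor distribution.

One observation has polynomial value here. Take $\tau=1/2$, odd $n$, and binary demand with mean $1/2\pm\gamma$, where $\gamma=1/(4\sqrt n)$ and the signs are equally likely. The best rule is a majority vote. The last observation matters only when the others are tied, and it saves $\gamma^2\,\mathbb P(\text{tie})\asymp n^{-3/2}$. Competing with rules trained on $n-1$ observations therefore misses the pooled rate once $m\gg n^2$.

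### 3.2 Quantile Regression

The check loss with bounded covariates and a bounded parameter set satisfies Assumption 1 after rescaling. The responses may be discrete, and the linear model may be misspecified.

### 3.3 Support Vector Machine

The same holds for the hinge loss. A natural family is $h(\theta)=(\theta-\beta)^\top A(\theta-\beta)$, with both the center $\beta$ and the matrix $A\succeq0$ learned across tasks.

## 4 THEORETICAL ANALYSIS

The proofs are in Appendix C and use the deterministic results of Appendix A. Put $D=2d+1$. For a single task, let $\mu_k$ be the law of $\pi_h(\mathcal D^{(k)})$.

**Theorem 1 (Extrapolation).** Let $r\ge D$. For every distribution, every penalty $h$ and every $\lambda$,

$$\Big\|\mu_0-\sum_{l=1}^rw_l\mu_{k_l}\Big\|_1\le\begin{cases}(17n/s)^D\,3^{-r}&\text{under Scheme A},\\ (64/s)^D\,4^{-r}&\text{under Scheme B}.\end{cases}$$

Each law in the sum leaves observations unused, so its expected cost can be estimated without bias.

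The reason for the bound is as follows. In the density of the solution, all but $2d$ observations act only through a sum. Suppose one summand has a characteristic function of squared modulus $u$. Each duplication difference then contributes a factor at most $1-u$, and each ordinary observation contributes $\sqrt u$. Their product is small whatever the value of $u$.

The next theorem also benefits from curvature when it is present. Let $\rho\in[0,1]$ satisfy $e_j(\theta)\ge\frac\rho2\|\theta-\theta_j^*\|^2$ for all $j$ and $\theta\in\Theta$. The value $\rho=0$ is always allowed, and the procedure does not use $\rho$.

**Theorem 2 (Oracle Inequality).**

(a) Let $s\le1/(mn)$ and $r=\lceil(D+1)\log(17n/s)\rceil$, and suppose $16r^2\le n$. Use Scheme A with $\lambda=4\sqrt{r/n}$, and put $\delta=\min\{1,\lambda/\rho\}$. Then

$$\mathbb E\,\mathrm{Reg}\le C\delta\,r\log r\sqrt{\frac{\log(2|\mathcal N|)}{mn}}+6d\sqrt{\eta/s}.$$

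Moreover, with probability at least $1-s$, every task has $e_j(\hat\theta_j)\le110\lambda\delta$.

(b) Let $n\ge4D$. Use Scheme B with $\lambda=\infty$. Then

$$\mathbb E\,\mathrm{Reg}\le C\,2^{n/4}\sqrt{\frac{\log(2|\mathcal N|)}m}+8(64/s)^D2^{-n/2}+6d\sqrt{\eta/s}.$$

For the fused family $\{a\|\cdot-\beta\|:a\in[0,3],\ \beta\in\Theta\}$, take $s=(mn)^{-2}$ and $\eta=s^3/d^2$. When $n\ge Cd^2\log^2(mn)$, part (a) gives

$$\mathbb E\,\mathrm{Reg}=\tilde O\Big(\min\Big\{\frac{d^{3/2}}{\sqrt{mn}},\ \frac{d^2}{\rho\,n\sqrt m}\Big\}\Big).$$

Up to the perturbation in (1), this benchmark includes the estimator of Lam et al. (2022) on $\Theta$, under every data-driven tuning. The last assertion of part (a) retains a guarantee for each individual task.

Now let $\mathcal H$ contain all penalties. The $3$-Lipschitz penalties with minimum zero form a totally bounded set. Letting $\eta\to0$ slowly with $m$ in part (b) gives

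$$\limsup_{m\to\infty}\ \sup_{P_1,\dots,P_m}\mathbb E\,\mathrm{Reg}\le8(64/s)^{2d+1}2^{-n/2}.\tag{3}$$

With $s=n^{-20}$ and $d\le cn/\log n$, the right side is $O(2^{-n/4})$.

For the newsvendor problem we can treat all penalties, all $m$ and all $n$ together. The perturbation has no effect on this benchmark.

**Theorem 3 (Newsvendor Problem).** Let $\mathcal H$ contain all penalties. There is a polynomial-time procedure such that, for all demand distributions,

$$\mathbb E\,\mathrm{Reg}\le\frac{C\log^2(emn)}{\sqrt{mn}}+\frac{2^{-n-1}}{\sqrt n}.$$

Conversely, every procedure satisfies

$$\sup_{P_1,\dots,P_m}\mathbb E\,\mathrm{Reg}\ge c_\tau\Big(\frac1{\sqrt{mn}}+\binom n{\lfloor\tau n\rfloor}4^{-n}\Big).$$

At $\tau=1/2$, the second terms agree up to a constant. Learning the best penalty for arbitrary tasks is then about as hard as solving one task from $mn$ observations, until $m$ reaches $4^n$.

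The last theorem marks the limits of these guarantees. A *population* is a law from which $P_1,\dots,P_m$ are drawn independently.

**Theorem 4 (Impossibility).** Let $n\ge2$.

(a) Let $d=n+1$ and $s\le10^{-8}n^{-15}$. There are a linear loss, a family of two penalties, and two populations with the following property. For every $m$, every procedure has $\mathbb E\,\mathrm{Reg}\ge1/(100n)$ under one of the populations.

(b) For every $\tau$ and $\varepsilon>0$, there are two newsvendor populations with the following property. Under either one, a rule that knows the population and sees only its own task's $n$ observations has expected excess cost at most $\varepsilon$. For every $m$, every procedure has expected average excess cost at least $c_\tau/\sqrt n$ under one of them.

The populations do not depend on $m$. Part (a) shows that the dimension range following (3) is optimal up to a factor $\log n$. Part (b) shows that the best penalty cannot be replaced by the Bayes rule as the benchmark.

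## 5 DISCUSSIONS

Fixed sample sizes leave an error floor in data fusion. For convex programs, that floor is exponentially small until the dimension approaches the sample size.

Several questions remain. We do not claim that the powers of $d$ in Theorem 2(a) are optimal. Outside the newsvendor problem, our procedure searches a net, whose size can be exponential in the number of penalty parameters. The exact exponential rate of the floor for $\tau\ne1/2$ is also undetermined. Finally, although the tasks may be arbitrary, their data are assumed to be uncorrupted.

## A DETERMINISTIC RESULTS

**Lemma A.1 (Determinants).** Let $A,B_1,\dots,B_q$ be positive semidefinite $p\times p$ matrices. For $T\subseteq\{1,\dots,q\}$, define

$$J_T(B)=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}\det\Big(A+\sum_{b\in T'}B_b\Big).$$

Then $\det(A+\sum_bB_b)=\sum_{|T|\le p}J_T(B)$. If $B_b\preceq\bar B_b$ for all $b$, then $0\le J_T(B)\le J_T(\bar B)$.

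**Lemma A.2 (Stability).** If $\sup_\Theta|h-h'|\le\eta$, then for every list $x$,

$$\mathbb E_z\|\hat\theta_h(x,z)-\hat\theta_{h'}(x,z)\|\le6d\sqrt{\eta/s}.$$

**Lemma A.3 (Personalization).** Use the parameters of Theorem 2(a), and drop the task index. Suppose that

$$|(f_x-F)(\theta)-(f_x-F)(\theta')|\le\lambda\|\theta-\theta'\|+6s\quad\text{for all }\theta,\theta'\in\Theta.\tag{4}$$

Then, for every $h$ and all values of the perturbations,

$$e(\pi_h(x))\le e(\hat\theta_h(x,z)),\qquad\|\pi_h(x)-\theta^*\|\le15\delta,\qquad e(\pi_h(x))\le110\lambda\delta.$$

## B PROOF OF DETERMINISTIC RESULTS

### B.1 Proof of Lemma A.1

Write each matrix as a sum of terms $vv^\top$, and label each vector by its matrix. By the Cauchy–Binet formula, the determinant of a sum of these terms equals the sum of $\det(v_1,\dots,v_p)^2$ over all $p$-subsets of the vectors.

By inclusion–exclusion, $J_T(B)$ collects the subsets whose labels, other than $A$, form exactly $T$. It is therefore nonnegative, it vanishes for $|T|>p$, and these quantities sum to the determinant. Passing from $B_b$ to $\bar B_b$ adds vectors with label $b$, which can only add nonnegative terms. ∎

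### B.2 Proof of Lemma A.2

Let $u(z)=\max_{\theta\in\Theta}\{\langle z,\theta\rangle-f_x(\theta)-h(\theta)\}$, and define $v$ in the same way from $h'$. Both functions are convex, $|u-v|\le\eta$, and their gradients are the two solutions almost everywhere. Let $\mathbf e_i$ be a coordinate vector and $t>0$. For almost every $z$,

$$\partial_iu(z)\le\frac{u(z+t\mathbf e_i)-u(z)}t\le\partial_iv(z+t\mathbf e_i)+\frac{2\eta}t.$$

The function $\partial_iv$ is nondecreasing in $z_i$, and its range has length at most $1$. Shifting $z$ by $t\mathbf e_i$ changes the probability of any event by at most $t/s$. Hence $\mathbb E(\partial_iu-\partial_iv)^+\le t/s+2\eta/t$. Take $t=\sqrt{\eta s}$, exchange $u$ and $v$, and sum over $i$. ∎

### B.3 Proof of Lemma A.3

The parameters satisfy $s\sqrt d\le\lambda\le\delta$ and $s\le\lambda\delta$. Let $\theta,\theta'$ be the two solutions in the guard, and write $\pi=\pi_h(x)$. If $\theta$ is rejected, then (4) gives $F(\theta)>F(\theta')$. This proves the first claim.

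Put $t=\max\{\|\pi-\theta^*\|,\|\theta'-\theta^*\|\}$. The optimality of $\theta'$ and (4) give $e(\theta')\le2\lambda t+6s$. If $\theta$ is accepted, then $e(\theta)\le e(\theta')+2\lambda\|\theta-\theta'\|+14s$. In either case,

$$\rho t^2/2\le\max\{e(\pi),e(\theta')\}\le6\lambda t+20\lambda\delta.$$

If $\delta=1$, then $t\le\delta$. Otherwise $\rho=\lambda/\delta$, so $t^2\le12\delta t+40\delta^2$ and $t\le15\delta$. The remaining claims follow. ∎

## C PROOF OF SECTION 4

We repeatedly use the following standard maximal inequality. Consider $N$ averages, each of $m$ independent variables with $\psi_2$-norm at most $\sigma$. Their largest deviation from their means has expectation at most $C\sigma\sqrt{\log(2N)/m}$.

### C.1 Proof of Theorem 1

Write $\Delta\mu_k=\mu_{k+1}-\mu_k$. The main estimate is the bound on $\Delta^r\mu_k$ in Lemma C.1 below.

Under Scheme B, the signed measure in the theorem is $(-1)^r\Delta^r\mu_0$. Since $(n-2r-D)/2\ge r-D$, Lemma C.1 bounds its norm by $(16/s)^D4^{-(r-D)}$, as required.

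For Scheme A, let $q$ be a polynomial of degree less than $r$. For any $b$, the $2r$-th difference of $l\mapsto q(bl^2)$ vanishes:

$$\sum_{l=-r}^r(-1)^l\binom{2r}{r+l}q(bl^2)=0.$$

Thus $\sum_lw_lq(k_l)=q(0)$. From $|w_l|\le2$, $\binom{2r}r\ge4^r/(2\sqrt r)$ and $k_l\ge nl^2/(32r^2)$, we also get

$$\sum_l|w_l|\le2\sqrt r,\qquad\sum_l\frac{|w_l|}{\sqrt{k_l}}\le\frac{Cr\log(er)}{\sqrt n}.\tag{5}$$

The discrete Taylor formula reads

$$\mu_k=\sum_{a<r}\binom ka\Delta^a\mu_0+\sum_{i=0}^{k-r}\binom{k-1-i}{r-1}\Delta^r\mu_i.$$

The weights map the first sum to $\mu_0$. For $k\le n/16$, the coefficients in the second sum total $\binom kr\le(en/(16r))^r$.

In each term of the second sum, the exponent $M$ of Lemma C.1 is at least $3n/8$. Using $(1-u)^au^M\le(a/(eM))^a$, that sum has norm at most

$$\Big(\frac{16}s\Big)^D\Big(\frac{en}{16r}\Big)^r\Big(\frac{8r}{3en}\Big)^{r-D}\le\Big(\frac{17n}s\Big)^D6^{-r}.$$

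Multiplying by $\sum_l|w_l|\le2^r$ completes the proof. ∎

### C.2 Proof of Theorem 2

*Part (a).* Put $k_0=0$ and $\pi_{jl}=\pi_h(\mathcal D_j^{(k_l)})$. Let $G_{jl}$ be the event that (4) holds for $\mathcal D_j^{(k_l)}$. This event does not depend on $h$, the perturbations, or the held-out observations.

Take an $s$-net of $\Theta$ with at most $(3/s)^d$ points. The empirical objective is a weighted sum of independent losses, with squared weights totaling at most $2/n$. By Hoeffding's inequality, each pair of net points satisfies (4) without the term $6s$, except with probability $2e^{-n\lambda^2/4}=2e^{-4r}$. There are at most $e^r$ pairs. Moving to arbitrary points costs at most $4s+2\lambda s\le6s$. Therefore

$$\mathbb P(G_{jl}^c)\le2e^{-3r}.$$

Since $e^{-r}\le s/17$ and $ms\le1$, all these events hold together with probability at least $1-s$. Lemma A.3 then gives the bound for individual tasks.

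Define $U_j(h)=1_{G_{j0}}\,e_j(\pi_{j0})$ and

$$V_j(h)=\sum_{l=1}^r1_{G_{jl}}\frac{w_l}{k_l}\sum_{i>n-k_l}\big[\ell(\pi_{jl},\xi_{ji})-\ell(\theta_j^*,\xi_{ji})\big].$$

Let $\bar U,\bar V$ be their averages over $j$. When all the events hold, $S(h)-\bar V(h)$ does not depend on $h$, so $\hat h$ minimizes $\bar V$.

Lemma A.3 gives $\mathcal E(h)\ge\mathbb E[\bar U(h)\mid\text{data}]$. Hence $\mathbb E\min_{\mathcal N}\mathcal E\ge\mathbb E\min_{\mathcal N}\bar U$. Using Lemma A.2 to pass from $\mathcal N$ to $\mathcal H$, we obtain

$$\mathbb E\,\mathrm{Reg}\le2\,\mathbb E\max_{h\in\mathcal N}|\bar V(h)-\bar U(h)|+\mathbb P\Big(\bigcup_{j,l}G_{jl}^c\Big)+6d\sqrt{\eta/s}.\tag{6}$$

Given its training list and the perturbations, the $l$-th held-out average has mean $e_j(\pi_{jl})$. Theorem 1 and the bound on $\mathbb P(G_{jl}^c)$ therefore give $|\mathbb EV_j-\mathbb EU_j|\le Cs$.

On $G_{jl}$, each held-out term is bounded by $15\delta$, and its conditional mean is at most $110\lambda\delta$. Hoeffding's inequality and (5) yield

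$$\|V_j-U_j\|_{\psi_2}\le C\delta\Big(\lambda+\sum_l|w_l|(k_l^{-1/2}+\lambda)\Big)\le\frac{C\delta\,r\log r}{\sqrt n}.$$

Apply the maximal inequality in (6). The terms of order $s$ are absorbed because $s\le\delta/\sqrt{mn}$.

*Part (b).* Take every $G_{jl}$ to be the whole sample space. Inequality (6) still holds, since now $\pi_h=\hat\theta_h$. We have $|V_j-U_j|\le2^r\le2^{n/4}$. Theorem 1 bounds $|\mathbb EV_j-\mathbb EU_j|$ by $4(64/s)^D2^{-n/2}$. The maximal inequality gives the claim. ∎

### C.3 Proof of Theorem 3

**Reduction to thresholds.** Put $p_j(t)=P_j(\xi\le t)$ and $N_j(t)=\#\{i:\xi_{ji}\le t\}$. The right derivative of the objective in (1) is $N_j(t)/n-\tau+h'_+(t)-z$. Its smallest minimizer is therefore

$$q_j(\kappa)=\int_0^11\{N_j(t)<\kappa(t)\}\,dt,$$

where $\kappa(t)=\lceil n(\tau+z-h'_+(t))\rceil$, clipped to $\{0,\dots,n+1\}$. The function $\kappa$ is nonincreasing.

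Conversely, every such $\kappa$ arises from $h'=\tau-(\kappa-1/2)/n$, for all $|z|\le s$. The oracle thus minimizes $\int_0^1\bar a(t,\kappa(t))\,dt$ over nonincreasing $\kappa$, where $\bar a$ is the average over $j$ of

$$a_j(t,k)=(p_j(t)-\tau)\big(1\{N_j(t)<k\}-1\{p_j(t)<\tau\}\big).$$

Checking the two signs of $p_j(t)-\tau$ shows that

$$0\le a_j(t,k)\le|N_j(t)/n-p_j(t)|+|k/n-\tau|.\tag{7}$$

**Upper bound.** Let $\Lambda=\log(emn)$, and let $I$ be the set of $k\in\{0,\dots,n+1\}$ with $|k-n\tau|\le\sqrt{n\Lambda}+1$. Clipping $\kappa$ to $I$ can increase $a_j(t,\kappa(t))$ only if $|N_j(t)-np_j(t)|\ge\sqrt{n\Lambda}$. This event does not depend on $\kappa$ and has probability at most $2e^{-2\Lambda}$. Restricting the oracle to $I$ therefore costs at most $2e^{-2\Lambda}$ in expectation.

We construct statistics $S(t,k)$, and quantities $S_0(t)$ that do not depend on $k$, such that for every $t$,

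$$\mathbb E\max_{k\in I}|S(t,k)-S_0(t)-\bar a(t,k)|\le\frac{C\Lambda^2}{\sqrt{mn}}+\frac{2^{-n-2}}{\sqrt n}.\tag{8}$$

Minimizing $\int_0^1S(t,\kappa(t))\,dt$ over nonincreasing $I$-valued $\kappa$ then gives the upper bound. The statistics will be constant between consecutive observed demands. An optimal $\kappa$ can thus be taken constant on these intervals, and is found by dynamic programming.

Let $r=\lceil3\log(68n^2)+\Lambda\rceil$, so that $r\le C\Lambda$.

Suppose first that $16r^2\le n$. For fixed $t$ and $k$, consider the loss $\theta(1\{\xi\le t\}-\tau)$ on $[0,1]$, the penalty $\theta(\tau-(k-1/2)/n)$, and the tolerance $1/(4n)$. The solution of (1) is $1\{N_j(t)<k\}$. Let $S(t,k)$ be its score (2) under Scheme A with $\lambda=\infty$. Let $S_0(t)$ be the same score for the decisions $1\{p_j(t)<\tau\}$.

Theorem 1 bounds the mean of the expression in (8) by $e^{-\Lambda}$. Inequality (7) also holds for the duplicated counts. By (5) and Hoeffding's inequality, each task's contribution has $\psi_2$-norm at most

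$$C\sum_l|w_l|\big(k_l^{-1/2}+\sqrt{\Lambda/n}\big)\le C\Lambda\log(e\Lambda)/\sqrt n.$$

The maximal inequality gives (8).

Suppose instead that $16r^2>n$. Take $S(t,k)=\frac1m\sum_j\psi_k(N_j(t))$ with $\psi_k$ from Lemma D.1, and $S_0(t)=\frac1m\sum_j\min\{p_j(t)-\tau,0\}$. The bias is at most $2^{-n-2}/\sqrt n$. The expected maximal fluctuation is at most $C\sqrt{\Lambda/m}$. This gives (8) because $\sqrt n\le C\Lambda$.

**Lower bounds.** Use binary demand with $p=\mathbb P(\xi=0)$. Up to a constant, the expected cost of an order $q$ is $q(p-\tau)$.

First let all tasks share $p=\tau\pm c_\tau/\sqrt{mn}$. The oracle has zero excess cost. For small $c_\tau$, the two data laws have Kullback–Leibler divergence at most $1/2$. Le Cam's two-point bound gives the first term.

For the second term, put $x=\lfloor\tau n\rfloor$ and $g(p)=(p-\tau)b_{n,x}(p)$. Stirling's formula and Pinsker's inequality give $b_{n,x}(p)\le C_\tau n^{-1/2}e^{-2n(p-x/n)^2}$, so $|g|\le C_\tau/n$. Let $\gamma=\tau(1-\tau)/(2\sqrt n)$. Stirling's formula also gives $\pm g(\tau\pm\gamma)\ge c_\tau/n$.

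Take the laws $G_\pm$ of Lemma D.2. By these bounds, we can choose $p_0\in\{\tau-\gamma,\tau+\gamma\}$ and $w\in[c_\tau,1]$ so that the laws $G'_\pm=wG_\pm+(1-w)\delta_{p_0}$ satisfy $\int g\,d(G'_++G'_-)=0$. The two integrals $\int g\,dG'_\pm$ then have opposite signs and common magnitude

$$v=\frac w2\binom nx4^{-n}.$$

Draw the tasks independently from one of $G'_\pm$. The data law is the same in both cases, because the first $n$ moments agree. The other datasets are independent of task $j$. Hence the mean order $\bar q_j(y)$ of any procedure, given $y$ zero demands in task $j$, is the same in both cases. Up to a constant, its expected cost is

$$\sum_y\bar q_j(y)\int(p-\tau)b_{n,y}(p)\,dG'_\pm(p).$$

The Bayes rule minimizes each term. It is a threshold rule, since the posterior mean of $p$ is nondecreasing in $y$, so it is available to the oracle. At $y=x$, the procedure loses $v\bar q_j(x)$ in one case and $v(1-\bar q_j(x))$ in the other. Averaging over tasks and the two cases gives regret at least $v/2$. ∎

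### C.4 Proof of Theorem 4

*Part (a).* Fix a prime field $\mathbb F$ with $n^2<|\mathbb F|<2n^2$. In population $\omega\in\{\pm1\}$, a task draws a uniform sign $\sigma$ and shares the secret $\omega\sigma$ with threshold $n$, as in Lemma D.3. An observation is the symbol $\sigma$ with probability $1/n$. Otherwise it is a uniformly random position in $\mathbb F\setminus\{0\}$ together with its share.

Let $E$ be the event that a dataset consists of $n$ shares at distinct positions. Then $\mathbb P(E)\ge\frac14\cdot\frac12=\frac18$. On $E$, the data reveal only the uniform sign $\omega\sigma$. Off $E$, the shares reveal nothing. The law of a dataset is therefore the same in both populations.

For each multiset $x$ of positive probability, define $\sigma_\omega(x)$ as the observed sign if there is one. Define it as $\omega$ times the secret on $E$, and as $0$ otherwise.

There are at most $4n^4$ symbols. Label them by distinct residues modulo a prime between $4n^4$ and $8n^4$. Put $\epsilon=10^{-3}n^{-6}$ and $v(\xi)=\epsilon(\xi,\xi^2,\dots,\xi^n)$, with each power reduced modulo that prime. Then $\|v(\xi)\|\le1/(100n)$. By Newton's identities, the first $n$ power sums determine a multiset of size $n$. Distinct multisets therefore have averages $\bar v_x$ at distance at least $\epsilon/n$.

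Let $y(\xi)$ equal the sign for sign symbols and $0$ for shares. Take

$$\Theta=[-\tfrac14,\tfrac14]\times\{u\in\mathbb R^n:\|u\|\le\tfrac14\},\qquad\ell(\theta,\xi)=-\tfrac12\langle\theta,(y(\xi),v(\xi))\rangle.$$

Assign the price $\|\bar v_x\|^2/16$ to the point $\theta_x=\frac14(\sigma_\omega(x),\bar v_x)$. Let $h_\omega(\theta)$ be the least average price of a convex combination of these points that equals $\theta$, made Lipschitz as in Section 2.

On data $x$, the loss plus the price at $\theta_{x'}$ equals, up to a constant,

$$-\tfrac18\sigma_\omega(x')\bar y_x+\tfrac1{16}\|\bar v_{x'}-\bar v_x\|^2.$$

Both terms are minimized at $x'=x$, with total margin at least $\epsilon^2/(16n^2)>s\sqrt d$. Since the loss is linear, $\hat\theta_{h_\omega}(x,z)=\theta_x$.

The population cost is within $1/(800n)$ of $-\sigma\theta_1/(2n)$, where $\theta_1$ is the first coordinate. Now draw $\omega$ uniformly. On $E$, the sign $\sigma$ is independent of all $m$ datasets. Any procedure thus has $\mathbb E[\sigma\theta_1;E]=0$, whereas $h_\omega$ attains $\mathbb P(E)/4$.

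Off $E$, the first coordinate chosen by $h_\omega$ is optimal, because $\sigma$ is either observed or independent of the data. The regret averaged over $\omega$ is therefore at least

$$\frac1{64n}-\frac2{800n}\ge\frac1{100n}.$$

*Part (b).* A task draws a uniform sign $\sigma$. Each observation contains an independent bit, which is zero with probability $\tau+\sigma\gamma$, where $\gamma=\tau(1-\tau)/(2\sqrt n)$. Let $\Pi_u(\sigma)$ be the posterior probability of $\sigma$ after $u$ zeros among $n$ bits. Put $\beta_u=\min_\sigma\Pi_u(\sigma)$.

Let $\mathbb F$ be a large prime field. In population $\omega$, the task draws secrets $\zeta_0,\dots,\zeta_n$, independently given $\sigma$. The secret $\zeta_u$ equals $\omega\sigma$ with probability $\beta_u/\Pi_u(\sigma)$, and equals $0$ otherwise.

For $0<u<n$, write $\zeta_u=\zeta_u^0+\zeta_u^1$ with $\zeta_u^0$ uniform. Share $\zeta_u^0$ on side $0$ with threshold $u$, and $\zeta_u^1$ on side $1$ with threshold $n-u$. Share $\zeta_n$ on side $0$ and $\zeta_0$ on side $1$, both with threshold $n$.

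An observation consists of its bit, an independent uniform position, and all shares at that position on the side named by the bit. Encode it injectively as a demand in $[0,1]$ within $\varepsilon'$ of the bit. Excess costs then differ from those for binary demand by at most $2\varepsilon'$.

Consider a dataset with $u$ zeros. For every $u'\ne u$, one side has too few shares, so the data carry no information about $\zeta_{u'}$. Given the bits, $\zeta_u$ takes each of the values $\pm1$ with probability $\beta_u$, whatever $\omega$ is. The two populations thus have the same data law.

If the $n$ positions are distinct, the data determine $\zeta_u$. A rule that knows $\omega$ then recovers $\sigma$. It equals $\omega\zeta_u$ when $\zeta_u\ne0$, and is the more probable sign under $\Pi_u$ when $\zeta_u=0$. For large $|\mathbb F|$ and small $\varepsilon'$, this rule has expected excess cost at most $\varepsilon$.

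Now draw $\omega$ uniformly, and reveal $\zeta_u$ to the procedure. The other datasets are independent of $\omega$ and of this task. Given $\zeta_u\ne0$, the sign $\sigma$ is uniform. Guessing the more probable sign under $\Pi_u$ is therefore optimal for every value of $\zeta_u$.

That guess uses only the $n$ bits. It errs with probability at least $c_\tau$, because their two possible laws have bounded Kullback–Leibler divergence. The expected excess cost is at least $c_\tau\gamma-2\varepsilon'$. Taking $\varepsilon'$ small completes the proof. ∎

### C.5 Supporting Lemma for Section 4

**Lemma C.1 (Duplication Differences).** Let $k\ge0$, $r\ge D$ and $M=(n-2k-2r-D)/2\ge0$. Then

$$\|\Delta^r\mu_k\|_1\le(16/s)^D\max_{0\le u\le1}(1-u)^{r-D}u^M.$$

*Proof.* **Step 1: reduction to a smooth problem.** For $\vartheta=(\theta,\theta')$, put $L(\vartheta,\xi)=\ell(\theta,\xi)+\ell(\theta',\xi)$. Let $H(\vartheta)$ equal $h(\theta)$ on $\Theta^2$ and $+\infty$ elsewhere. Let $t(\vartheta,\xi)$ be $\ell(\theta,\xi)-\ell(\theta',\xi)$ clipped to $[-1,1]$. The clipping has no effect on $\Theta^2$.

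The two solutions in the guard together form the solution $\hat\vartheta$ of one perturbed program, with loss $L$ and penalty $H$. The decision $\pi_h$ is a fixed measurable function of

$$\Big(\hat\vartheta,\ \frac1n\sum_it(\hat\vartheta,x_i)+z''\Big)\in\mathbb R^D.\tag{9}$$

It suffices to prove the bound for the laws of (9).

Mollify $L$ at radius $\epsilon$. Replace $H$ by its $(1/\epsilon)$-Lipschitz envelope, mollify at radius $\epsilon^2$, and add $\epsilon\|\vartheta\|^2$. Leave $t$ unchanged.

As $\epsilon\downarrow0$, the envelopes increase to $H$ and the minimizers stay bounded. Every limit point of the minimizers therefore solves the original program. By uniqueness, (9) converges almost surely. The norm $\|\cdot\|_1$ is lower semicontinuous under weak convergence, so it is enough to treat the smoothed problem.

We may thus assume that $H$ is smooth and strongly convex on $\mathbb R^{2d}$. We may also assume that $L$ is smooth and convex, with bounded Hessian and $\|\nabla L\|_\infty\le1$.

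**Step 2: the density.** For a list $x$, the map $\Psi_x=\nabla H+\frac1n\sum_i\nabla L(\cdot,x_i)$ is a diffeomorphism, and $\hat\vartheta=\Psi_x^{-1}(z,z')$. Let $\phi$ be the density of $(z,z',z'')$. Given $x$, the density of (9) at $(\vartheta,y)$ is

$$\phi\Big(\Psi_x(\vartheta),\ y-\frac1n\sum_it(\vartheta,x_i)\Big)\det\nabla\Psi_x(\vartheta).\tag{10}$$

It vanishes outside $\Omega\times[-2,2]$, where $\Omega=\{\vartheta:\|\nabla H(\vartheta)\|_\infty\le2\}$.

The triangular function is a characteristic function. So $\phi(v)=s^{-D}\,\mathbb E_We^{\mathrm i\langle W,v\rangle}$ for some random vector $W$. Define the unit complex numbers

$$Y(\xi)=\exp\big\{\mathrm i\langle W,(\nabla L(\vartheta,\xi),-t(\vartheta,\xi))\rangle/n\big\}.$$

Then (10) equals

$$s^{-D}\,\mathbb E_W\Big[e^{\mathrm i\langle W,(\nabla H(\vartheta),y)\rangle}\prod_{i=1}^nY(x_i)\Big]\det\nabla\Psi_x(\vartheta).\tag{11}$$

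**Step 3: blocks.** Arrange $n-k$ independent observations in three kinds of blocks:

- $k$ *double* blocks, each with one observation that is used twice;
- $r$ *switch* blocks, each with two observations $(\xi,\xi')$;
- $n-2k-2r$ *single* blocks, each with one observation that is used once.

For a set $A$ of switch blocks, form a list $x^A$. A switch block contributes $(\xi,\xi)$ if it belongs to $A$, and $(\xi,\xi')$ otherwise. This list has $k+|A|$ duplicates. The density of the $r$-th difference is therefore the sum over $A$, with signs $(-1)^{r-|A|}$, of the expectation of (11) at $x^A$.

Write $\nabla\Psi_{x^A}=\nabla^2H+\sum_bB_b^A$, where $B_b^A$ is the contribution of block $b$. Let $\bar B_b$ be $2/n$ times the sum of the Hessians of the block's independent observations. Then $0\preceq B_b^A\preceq\bar B_b$. Lemma A.1 expands the determinant as $\sum_{|T|\le2d}J_T(B^A)$. The term $J_T(B^A)$ depends only on the blocks in $T$ and on $A\cap T$.

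**Step 4: cancellation.** Fix $\vartheta$, $y$, $W$ and $T$, and put $u=|\mathbb EY|^2$. Both the expectation and the signed sum factor over the blocks outside $T$.

A double block contributes a factor of modulus at most $1$, and a single block contributes modulus $\sqrt u$. A switch block contributes modulus

$$|\mathbb EY^2-(\mathbb EY)^2|=|\mathbb E(Y-\mathbb EY)^2|\le1-u.$$

At least $r-D$ switch blocks and $2M$ single blocks lie outside $T$. The blocks inside $T$ give at most $2^{2d}$ signed terms, each of modulus at most $\mathbb EJ_T(\bar B)$.

Let $Q=\max_u(1-u)^{r-D}u^M$. Summing over $T$ and averaging over $W$, the signed density has modulus at most

$$s^{-D}\,2^{2d}\,Q\;\mathbb E\det\Big(\nabla^2H(\vartheta)+\sum_b\bar B_b(\vartheta)\Big).$$

**Step 5: integration.** The last determinant is the Jacobian of $\nabla H+\frac2n\sum\nabla L(\cdot,\xi)$, where the sum runs over the $n-k$ independent observations. This map is injective and sends $\Omega$ into $[-4,4]^{2d}$. Its Jacobian therefore integrates over $\Omega$ to at most $8^{2d}$.

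Integrating also over $y\in[-2,2]$ gives the bound $4\cdot16^{2d}s^{-D}Q\le(16/s)^DQ$. ∎

## D TECHNICAL LEMMAS

Let $T_M$ be the Chebyshev polynomial of degree $M$. On $[0,1]$, the polynomial $T_M(2p-1)$ is bounded by $1$, and its leading coefficient is $2^{2M-1}$.

**Lemma D.1.** For each $k\in\{0,\dots,n+1\}$, there is a function $\psi_k$, computable in polynomial time, such that $|\psi_k|\le C$ and

$$|\mathbb E\psi_k(N)-(p-\tau)\mathbb P(N<k)|\le2^{-n-2}/\sqrt n$$

for every $p\in[0,1]$ and $N\sim\mathrm{Bin}(n,p)$.

*Proof.* A telescoping sum gives

$$(p-\tau)\mathbb P(N<k)=\mathbb E[(N/n-\tau)1\{N<k\}]+B(p),\qquad B(p)=\binom{n-1}{k-1}p^k(1-p)^{n+1-k},$$

where $B=0$ for $k\in\{0,n+1\}$.

Put $M=n+1$ and $\beta=\binom{n-1}{k-1}2^{-2n-1}\le2^{-n-2}/\sqrt n$. For a suitable sign, $\tilde B(p)=B(p)\pm\beta T_M(2p-1)$ has degree at most $n$. Write

$$\tilde B=\sum_xu_xb_{n,x}=\sum_xv_xb_{M,x},\qquad\psi_k(x)=(x/n-\tau)1\{x<k\}+u_x.$$

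The bias of $\psi_k$ is at most $\beta$. It remains to bound $u_x$.

Substituting $p=\cos^2\alpha$ shows that $T_M(2p-1)=\sum_x(-1)^{M-x}\binom{2M}{2x}p^x(1-p)^{M-x}$. By Stirling's formula,

$$\frac{\binom{2M}{2x}}{\binom Mx}=\binom Mx\frac{\binom{2M}M}{\binom{2x}x\binom{2M-2x}{M-x}}\le C\sqrt M\binom Mx.$$

Hence $\sum_x|v_x|\le1+C\beta\sqrt M\,2^M\le C$.

The two sets of coefficients are related by $v_x=(1-x/M)u_x+(x/M)u_{x-1}$, with $u_{-1}=u_M=0$. For $x\le M/2$, this gives $|u_x|\le2|v_x|+|u_{x-1}|$. For $x\ge M/2$, it gives $|u_{x-1}|\le2|v_x|+|u_x|$. Thus $\max_x|u_x|\le2\sum_x|v_x|\le C$. ∎

**Lemma D.2.** There are probability measures $G_\pm$ on $[0,1]$ with the following property. If $g$ is a polynomial of degree at most $n+1$, and $a$ is its coefficient of $p^{n+1}$, then $\int g\,d(G_+-G_-)=a\,4^{-n}$.

*Proof.* Let $M=n+1$. For $i=0,\dots,M$, place mass $2(-1)^i/M$ at $(1+\cos(i\pi/M))/2$, and halve the two endpoint masses. By discrete orthogonality of cosines, this signed measure annihilates $T_l(2p-1)$ for $l<M$ and integrates $T_M(2p-1)$ to $2$. It has total variation norm $2$ and total mass $0$. Its positive and negative parts are the required measures. ∎

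**Lemma D.3 (Shamir, 1979).** To share $\zeta\in\mathbb F$ with threshold $t\ge1$, draw a uniform polynomial $g$ of degree less than $t$ with $g(0)=\zeta$. Give position $a\ne0$ the share $g(a)$. Shares at $t$ distinct positions determine $\zeta$. Shares at fewer than $t$ distinct positions are jointly uniform, whatever the value of $\zeta$.
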